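# Information Anatomy of Hypoelliptic Stochastic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each measurement of a diffusion brings new information. The bound part matters to the future and the ephemeral part does not. Marzen and Crutchfield calculated the first terms of both at small sampling intervals, for gradient dynamics with constant invertible noise and for a class of linear dynamics with degenerate noise. We treat stationary diffusions with nonlinear drift and degenerate, state-dependent noise that satisfy Hörmander's parabolic bracket condition. The state space is a closed manifold or, under polynomial growth, nondegeneracy and moment bounds, $\mathbb R^n$. We prove that the bound information per sample tends to $\bar Q/2$ bits, where $\bar Q$ is a mean weighted dimension defined by the brackets. If the leading bracket determinant has all negative moments, the whole anatomy expands to all orders in integer powers of the interval, and the ephemeral rate has no constant term. For polynomial dynamics, and for analytic dynamics on a closed manifold, we obtain a complete expansion even when the brackets are singular, with rational powers and logarithms. For triangular systems with additive noise, including inertial particles in a potential, we calculate three coefficients explicitly. A singular example shows that the drift can add a fractional-power divergence to the ephemeral rate.

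**Keywords:** Langevin equation; entropy rate; bound information; ephemeral information; Hörmander condition

## 1. Introduction

Suppose we film a particle with inertia in a heat bath, recording position and velocity once every $\tau$ seconds. The bath kicks only the velocity, yet both coordinates are uncertain in the next frame. That uncertainty is the entropy rate $h_\mu$. It splits into the bound information $b_\mu$, which later frames share, and the ephemeral information $r_\mu$, which they do not [2]. Three questions arise as the frame rate increases:

- How many bits of each frame are bound? We find that a *weighted dimension* answers this. It counts each direction by how indirectly the noise reaches it.
- What form do the corrections take? They are integer powers of $\tau$ when the noise spreads in a uniform way, but fractional powers can appear otherwise.
- When may the drift be linearized? For triangular systems with additive noise, linearization is exact through order $\tau^2$ per sample. For other systems it can fail at leading order.

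Marzen and Crutchfield [1] calculated the rates through their $O(1)$ terms in two cases. One is gradient drift with a constant invertible diffusion matrix, treated by a formal moment expansion. The other is linear drift in which the noiseless coordinates are driven directly by the noisy ones. They found that the $O(1)$ term of the entropy rate belongs entirely to the bound information.

Sharper results exist where the short-time propagator is nearly Gaussian. Xu [3] found the first correction to the entropy of a Riemannian heat kernel, and Menkovski, Portegies and Ravelonanosy [4] expanded it to all orders on closed manifolds. Barilari and Paoli [5] expanded the covariance determinant, and hence the entropy, of every controllable linear system. Nicoletti and Busiello [6] studied short-time information fluctuations for nondegenerate noise. With nonlinear drift and degenerate noise, however, the limiting propagator need not be Gaussian and its shape can jump from point to point. We know of no earlier entropy expansion in that setting.

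Several of our tools come from the study of hypoelliptic operators. Lifting to a free nilpotent group is due to Rothschild and Stein [7]; Inahama and Taniguchi [8] combine it with Malliavin calculus. Our determinant is the ball volume of Nagel, Stein and Wainger [9]. Describing singular points by limits of subspaces in a Grassmannian comes from Androulidakis, Mohsen and Yuncken [10,11]. Colin de Verdière, Hillairet and Trélat [12] studied how singular sets affect heat traces. Our use of resolution of singularities follows Atiyah [13]. The new step is a formula for the entropy that is accurate to any order, uniformly across singular sets.

Section 2 recalls the information measures. Section 3 states the results, which Table 1 summarizes, and Section 4 applies them. The longer proofs are in the appendices. Appendix A bounds the propagator, Appendix B calculates its entropy, and Appendix C averages over the equilibrium. Appendix D derives the expansions and Appendix E the explicit coefficients.

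## 2. Background

Let $X_t$ be a stationary Markov process observed at the multiples of $\tau$, with past $X_{:0}$ and future $X_{\tau:}$. Entropies are differential and logarithms are natural. The rates of [1,2] are

$$h_\mu=\frac{H[X_0|X_{:0}]}{\tau},\qquad b_\mu=\frac{I[X_0;X_{\tau:}|X_{:0}]}{\tau},\qquad r_\mu=\frac{H[X_0|X_{:0},X_{\tau:}]}{\tau},$$

together with the enigmatic rate $q_\mu=H[X_0]/\tau-h_\mu-b_\mu$. The Markov property reduces them to the single function

$$S(t)=H[X_t|X_0].$$

Specifically [1, Appendix A],

$$\tau h_\mu=S(\tau),\quad \tau b_\mu=S(2\tau)-S(\tau),\quad \tau r_\mu=2S(\tau)-S(2\tau),\quad \tau q_\mu=H[X_0]-S(2\tau).\tag{1}$$

The elusive information $I[X_{:0};X_{\tau:}|X_0]$ is zero. Our task is therefore to expand $S$ at small $t$. Below, $\sim$ denotes an asymptotic expansion, and $O(t^\infty)$ means $O(t^q)$ for every $q$.

## 3. Information Anatomy of Hypoelliptic Systems

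### 3.1. Nonlinear Langevin Dynamics with Degenerate Noise

Consider the Stratonovich equation

$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^m V_i(X_t)\circ dW^i_t\tag{2}$$

on $M=\mathbb R^n$ or on a closed connected Riemannian $n$-manifold. Entropies refer to the volume of $M$. Put $\langle x\rangle=2+|x|$ on $\mathbb R^n$ and $\langle x\rangle=2$ on a closed manifold.

In the free Lie algebra on letters $e_0,\dots,e_m$, give $e_0$ weight two and the other letters weight one. Fix a basis of iterated brackets, and let $e_\alpha$ run over its members *other than $e_0$*. Write $|\alpha|$ for the weight and $V_\alpha$ for the corresponding bracket of vector fields. We assume:

- **(A1)** The $V_i$ are smooth. They and each of their derivatives are bounded by a power of $\langle x\rangle$.
- **(A2)** For some $r$ and $C$, we have $\sum_{|\alpha|\le r}(V_\alpha(x)\cdot v)^2\ge\langle x\rangle^{-C}|v|^2$ for all $x$ and $v$.
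- **(A3)** $X$ is a stationary solution of Eqn. (2), and $\langle X_0\rangle$ has all moments.

On a closed manifold these ask only for smoothness, stationarity and Hörmander's parabolic condition that the $V_\alpha$ span everywhere. On $\mathbb R^n$ the drift need not be globally Lipschitz.

A *frame* $I$ is a set of $n$ indices $\alpha$. Let $|I|$ be its total weight and $\Delta_I(x)$ the determinant of its vectors at $x$. Define

$$Q(x)=\min\{|I|:\Delta_I(x)\ne0\},\qquad \lambda(x)^2=\sum_{|I|=Q(x)}\Delta_I(x)^2,\qquad \bar Q=\mathbb E\,Q(X_0).$$

By (A2) and basis exchange, a lightest nondegenerate frame uses only weights up to $r$. For invertible noise, $Q=n$ and $\lambda^2$ is the determinant of the diffusion matrix.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) As $\tau,t\to0$,*

$$\tau b_\mu(\tau)\to\frac{\bar Q}{2}\log2\qquad\text{and}\qquad \frac{S(t)}{\log t}\to\frac{\bar Q}{2}.$$

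*The limit $s_0=\lim_{t\to0}\,[S(t)-\frac{\bar Q}{2}\log t]$ exists in $[-\infty,\infty)$. It is finite if and only if $\mathbb E\log\lambda(X_0)>-\infty$.*

*(b) If $\mathbb E\,\lambda(X_0)^{-q}<\infty$ for every $q$, then*

$$S(t)\sim\frac{\bar Q}{2}\log t+s_0+s_1t+s_2t^2+\cdots,$$

*and the rates have the expansions in Table 1.*

*(c) Suppose the $V_i$ are polynomial on $\mathbb R^n$, or real analytic on a closed analytic manifold. Then $Q(x)$ equals an integer $Q$ almost everywhere, $s_0$ is finite, and*

$$S(t)\sim\frac Q2\log t+s_0+\sum_{a}\sum_{j=0}^{n+1}s_{a,j}\,t^a(\log t)^j,$$

*where $a$ runs over positive rationals increasing to infinity. Eqn. (1) then gives complete expansions of all the rates.*

| Rate | $\tau^{-1}\log\tau$ | $\tau^{-1}$ | $1$ | $\tau^{l-1}$, $l\ge2$ |
|---|---|---|---|---|
| Entropy $h_\mu$ | $\bar Q/2$ | $s_0$ | $s_1$ | $s_l$ |
| Bound $b_\mu$ | $0$ | $\frac{\bar Q}{2}\log2$ | $s_1$ | $(2^l-1)s_l$ |
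| Ephemeral $r_\mu$ | $\bar Q/2$ | $s_0-\frac{\bar Q}{2}\log2$ | $0$ | $(2-2^l)s_l$ |
| Enigmatic $q_\mu$ | $-\bar Q/2$ | $H[X_0]-s_0-\frac{\bar Q}{2}\log2$ | $-2s_1$ | $-2^ls_l$ |

**Table 1.** Coefficients of the information rates under the hypotheses of Theorem 1(b).

All three parts follow from one formula. Fix $N\ge\max(r,2)$ and discard brackets of weight above $N$. The remaining $e_\alpha$ span a nilpotent Lie algebra $\mathfrak n$, and we declare them orthonormal. For $\varepsilon\neq0$ define a linear surjection $A:\mathfrak n\to T_xM$, its Gram matrix and its kernel by

$$Ae_\alpha=\varepsilon^{|\alpha|}V_\alpha(x),\qquad \Gamma(x,\varepsilon)=AA^\top,\qquad \mathfrak h(x,\varepsilon)=\ker A.$$

The kernel lies in the compact Grassmannian $\mathrm{Gr}$ of subspaces of $\mathfrak n$ with codimension $n$.

**Proposition 1.** *Assume (A1)–(A3) and let $p\ge1$ be an integer. There are $N$ and smooth functions $\Phi_0,\dots,\Phi_p$ on $M\times\mathrm{Gr}$ such that*

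$$S(\varepsilon^2)=\mathbb E\,\Psi(X_0,\varepsilon)+O(\varepsilon^p),\qquad \Psi(x,\varepsilon)=\tfrac12\log\det\Gamma(x,\varepsilon)+\sum_{l=0}^p\varepsilon^l\,\Phi_l\big(x,\mathfrak h(x,\varepsilon)\big).\tag{3}$$

*The $\Phi_l$ and each of their derivatives are bounded by a power of $\langle x\rangle$. The function $\Phi_0$ does not depend on $x$, and $\Psi$ is even in $\varepsilon$.*

Appendices A–C prove this. To deduce Theorem 1(a), consider the vector

$$\big(\varepsilon^{|I|-Q(x)}\Delta_I(x)\big)_I.\tag{4}$$

It gives Plücker coordinates for $\mathfrak h(x,\varepsilon)^\perp$. It is polynomial in $\varepsilon$, and its length $\Lambda(x,\varepsilon)$ decreases to $\lambda(x)>0$ as $\varepsilon\downarrow0$. Hence $\mathfrak h(x,\varepsilon)$ converges at each $x$. The Cauchy–Binet formula gives $\det\Gamma=\varepsilon^{2Q(x)}\Lambda^2$. With $p=1$, Eqn. (3) becomes

$$S(\varepsilon^2)-\bar Q\log\varepsilon=\mathbb E\log\Lambda(X_0,\varepsilon)+\mathbb E\,\Phi_0(\mathfrak h(X_0,\varepsilon))+O(\varepsilon).$$

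The second expectation converges because $\Phi_0$ is continuous and bounded. The first tends to $\mathbb E\log\lambda$ by monotone convergence. This proves the claims about $s_0$.

The ratio $\Lambda(x,\sqrt2\varepsilon)/\Lambda(x,\varepsilon)$ lies in $[1,2^{nN/2}]$ and tends to one. Also $|\log\Lambda|\le C\log(\langle x\rangle/\varepsilon)$ by (A1) and (A2). Dominated convergence now gives the other two limits. Parts (b) and (c) are deduced in Appendix D.

### 3.2. Explicit Coefficients for Additive Noise

Split the coordinates into blocks, $\mathbb R^n=E_0\oplus\dots\oplus E_k$. Call the system

$$dX=V_0(X)\,dt+\sigma\,dW,\qquad V_0(x)=Bx+f(x),\tag{5}$$

*triangular* if:

- the constant matrix $\sigma$ has range $E_0$;
- $B$ maps $E_j$ onto $E_{j+1}$ for $j<k$, and $BE_k=0$; and
- each block $f_j$ depends only on $x_j,\dots,x_k$.

The case $k=0$ allows any drift with constant invertible noise. Every controllable linear system is triangular in coordinates adapted to its Kalman flag. Thus both types of dynamics in [1] are included.

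Put $D=\sigma\sigma^\top$ and $Q=\sum_j(2j+1)\dim E_j$. For $J=\nabla V_0(x)$, define $\omega_l(J)$ by the entropy of the linear system with drift matrix $J$:

$$\tfrac12\log\det\Big(2\pi e\int_0^te^{sJ}De^{sJ^\top}ds\Big)=\frac Q2\log t+\sum_{l\ge0}\omega_l(J)\,t^l.\tag{6}$$

**Theorem 2.** *For a triangular system satisfying (A1) and (A3), Theorem 1(b) applies with $\bar Q=Q$, and*

$$s_l=\mathbb E\,\omega_l(\nabla V_0(X_0))\qquad\text{for }l=0,1,2.$$

*In particular,*

$$s_0=\tfrac12\log\det\Big(2\pi e\int_0^1e^{sB}De^{sB^\top}ds\Big),\qquad s_1=\tfrac12\,\mathbb E\,\nabla\!\cdot V_0(X_0).$$

So in this class the constant term of $b_\mu$ is half the mean divergence of the drift, however degenerate the noise. For linear systems this agrees with [5]. In the block notation of [1] it equals $\frac12(\operatorname{tr}B_{dd}+\operatorname{tr}B_{nn})$, which replaces the expression $\frac12(\operatorname{tr}B_{dd}-3\operatorname{tr}B_{nn})$ in the March 2014 preprint.

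## 4. Examples

### 4.1. Particles in a Heat Bath, without and with Inertia

Let $U$ be a polynomial that grows at least quadratically at infinity, such as the cusp potential of [1]. First take $dX=-D\nabla U\,dt+\sqrt D\,dW$ with $D$ positive definite. Expanding Eqn. (6) gives $\omega_2(J)=\frac1{24}\operatorname{tr}(J^2+D^{-1}JDJ^\top)$. Writing $\nabla^2U$ for the Hessian, we obtain

$$b_\mu=\frac{n\log2}{2\tau}-\frac12\mathbb E\operatorname{tr}(D\nabla^2U)+\frac\tau4\,\mathbb E\operatorname{tr}\big[(D\nabla^2U)^2\big]+O(\tau^2),$$

$$r_\mu=\frac{\log\det(\pi e\tau D)}{2\tau}-\frac\tau6\,\mathbb E\operatorname{tr}\big[(D\nabla^2U)^2\big]+O(\tau^2).$$

The first two terms of $b_\mu$ are those of [1]. The next term shows that curvature of the potential lowers the ephemeral information.

Now restore inertia, a case that [1] leaves open. With $d$ degrees of freedom, unit mass, friction $\gamma$ and temperature $T$,

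$$dq=v\,dt,\qquad dv=-(\nabla U(q)+\gamma v)\,dt+\sqrt{2\gamma T}\,dW.$$

This system is triangular with $Q=4d$. Diagonalizing the Hessian splits $J$ into $2\times2$ blocks. A block with eigenvalues $a\pm b$, where $a=-\gamma/2$, has covariance determinant

$$\frac{(\gamma T)^2e^{2at}}{a^2-b^2}\left(\frac{\sinh^2at}{a^2}-\frac{\sinh^2bt}{b^2}\right).$$

Hence $\omega_2(J)=\operatorname{tr}(J^2)/30$, and

$$b_\mu=\frac{2d\log2}{\tau}-\frac{d\gamma}{2}+\frac{d\gamma^2-2\,\mathbb E\operatorname{tr}\nabla^2U}{10}\,\tau+O(\tau^2).$$

Each degree of freedom binds two bits per sample in the limit. The constant term measures friction alone, and the potential enters one order later.

### 4.2. An Active Brownian Particle

Let a swimmer in a periodic box move at unit speed with a diffusing heading:

$$d\theta=dW,\qquad dx=\cos\theta\,dt,\qquad dy=\sin\theta\,dt.$$

The uniform distribution is stationary. The fields $V_1$, $[V_1,V_0]$ and $[V_1,[V_1,V_0]]$ form a lightest frame with constant determinant. So $Q=1+3+4=8$, and $\tau b_\mu=4\log2+O(\tau)$.

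Linearization cannot give this answer. The linearized covariance has rank two, so its entropy is $-\infty$. Fluctuations along the heading are quadratic in the noise to leading order.

### 4.3. Noise That Vanishes on a Surface

For an integer $k\ge3$ and a coupling $c\ne0$, consider the stationary solution of

$$du=-u\,dt+dW^1,\qquad dv=-v\,dt+dW^2,\qquad dy=(cv-y)\,dt+u^k\,dW^3.$$

Assumptions (A1)–(A3) hold, and $Q=3$ off the plane $u=0$. We show that

$$S(t)=\tfrac32\log(2\pi et)+k\,\mathbb E\log|u_0|+(\kappa+o(1))\,t^{1/k},\qquad \kappa=\frac{\sqrt\pi\,(c^2/12)^{1/(2k)}}{\sin(\pi/(2k))}.\tag{7}$$

The pair $(u,v)$ contributes $\log(2\pi et)+O(t)$. Given $X_0$, $v_t$ and the path of $u$, the variable $y_t$ is Gaussian. Its mean does not involve $u$. Its variance is $t(1+O(t))(\eta^2+\bar u)$, where $\eta^2=c^2t^2/12$ and $\bar u=t^{-1}\int_0^tu_s^{2k}ds$.

Conditioning on the path of $u$ lowers entropy. Dropping the conditioning on $u_t$ and using the Gaussian maximum raises it. So, up to $O(t)$,

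$$\tfrac12\mathbb E\log(\eta^2+\bar u)\le S(t)-\tfrac32\log(2\pi et)\le\tfrac12\mathbb E\log\big(\eta^2+\mathbb E[\bar u|u_0]\big).$$

By Jensen's inequality and stationarity, the left side is at least $\frac12\mathbb E\log(\eta^2+u_0^{2k})$. Minkowski's inequality gives $\mathbb E[\bar u|u_0]\le(|u_0|+C\sqrt t)^{2k}$. The right side therefore exceeds that same quantity by at most

$$k\,\mathbb E\log(1+C\sqrt t/|u_0|)=O(\sqrt t\log(1/t))=o(t^{1/k}).$$

Finally, $u_0$ has density $\pi^{-1/2}e^{-u^2}$, and $\int_{\mathbb R}\log(1+z^{-2k})\,dz=2\pi/\sin(\pi/(2k))$. Substituting $u=\eta^{1/k}z$ in $\mathbb E\log(1+\eta^2u_0^{-2k})$ proves Eqn. (7).

Thus $r_\mu$ contains the divergent term $(2-2^{1/k})\kappa\,\tau^{1/k-1}$, whose size is set by the drift. The fractional powers in Theorem 1(c) do occur, and the first can be arbitrarily small. The moment condition in Theorem 1(b) cannot be dropped.

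## 5. Conclusions

Under (A1)–(A3), the bound information per sample measures the mean weighted dimension of the noise. The missing constant term in the ephemeral rate, observed in [1], holds throughout the setting of Theorem 1(b). Once $S$ expands in integer powers, its linear term cancels in $2S(\tau)-S(2\tau)$. Singular brackets can produce other powers, which survive this cancellation even when the singular set has probability zero.

Our expansions are asymptotic, and we make no claim that they converge. Closed forms for $s_1$ and $s_2$ are given only for triangular systems, and the exponents in Theorem 1(c) are not calculated in general. We have also assumed that the whole state is observed. With hidden coordinates Eqn. (1) fails and the elusive information enters, so a further argument is needed.

## Appendix A. Bounds on the Short-time Propagator

Fix a small radius $\varrho$. For each $x$, multiply the fields by a translate of a fixed cutoff that equals one on $B(x,\varrho)$ and vanishes outside $B(x,2\varrho)$. Let $X^x$ be the resulting diffusion started at $x$. Write $g^x_t$ for its density and $h(x,t)$ for its entropy. On a closed manifold we do this in one of finitely many volume-preserving charts. Appendices A and B can therefore be written in $\mathbb R^n$.

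For a word $\omega$ in $0,\dots,m$, let $|\omega|$ be its weight. Let $I_\omega(s)$ be the iterated Stratonovich integral, with $dW^0=dt$ and $I_\emptyset=1$. We use two published facts.

**(KS)** [14, Theorem A.6] For each $l$, the least eigenvalue of $\big(\int_0^1I_\omega I_{\omega'}\,ds\big)_{|\omega|,|\omega'|\le l}$ has all negative moments.

**(IP)** [15, Section 2.1] Let $F$ and $G$ be Malliavin smooth, and let the Malliavin determinant of the vector $F$ have all negative moments. Then $\mathbb E[\partial^\beta\phi(F)G]=\mathbb E[\phi(F)H_\beta]$ for test functions $\phi$, with $H_\beta$ Malliavin smooth. The measure $\mathbb E[G;F\in dy]$ has a Schwartz density. Each derivative of this density is bounded by a polynomial in finitely many of those negative moments and of the Sobolev norms of $F$ and $G$.

**Lemma 1.** *There is $c\ge1$ such that $\|\partial^\beta g_t^x\|_\infty\le(\langle x\rangle/t)^{C_\beta}$ for all $\beta$ and all $0<t\le\langle x\rangle^{-c}$.*

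*Proof.* Choose $c$ so that the Lipschitz constants of the cut-off Itô coefficients are at most $t^{-1/2}$. Let $Y_s$ be the derivative of the stochastic flow. The processes $Y$, $Y^{-1}$ and the Malliavin derivatives of $X^x$ solve linear equations. Their Gronwall factors on $[0,t]$ are bounded, and their source terms are polynomial in lower derivatives. So each of their norms is at most a power of $\langle x\rangle$.

The Malliavin matrix is $Y_t\mathcal C\,Y_t^\top$, where $\mathcal C=\sum_i\int_0^ta_ia_i^\top ds$ and $a_i(s)=Y_s^{-1}V_i(X^x_s)$. Iterating Itô's formula gives

$$a_i(s)=\sum_{|\omega|<r}I_\omega(s)\,(\mathrm{ad}_\omega V_i)(x)+R_i(s),\qquad\|R_i(s)\|_q\le\langle x\rangle^{C_q}s^{r/2},$$

where $\mathrm{ad}_\omega$ is the iterated bracket with the letters of $\omega$. Every $V_\alpha$ with $|\alpha|\le r$ is a constant linear combination of the brackets that appear here.

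Restrict the integral defining $\mathcal C$ to $[0,u]$, with $u\le t$. Then (A2) and Brownian scaling give

$$\lambda_{\min}(\mathcal C)\ge\langle x\rangle^{-C}u^r\gamma_u-\sum_i\int_0^u|R_i|^2ds,$$

where $\gamma_u$ has the law of the eigenvalue in (KS) for $l=r-1$. The last term has $L^q$ norm at most $\langle x\rangle^{C_q}u^{r+1}$. Markov's inequality yields $\Pr(\lambda_{\min}(\mathcal C)\le u^{r+1/2})\le\langle x\rangle^{C_q}u^q$ for every $q$ and all $u\le t$. So each negative moment of the Malliavin determinant is at most a power of $\langle x\rangle/t$. Now apply (IP). ∎

Next we turn to the lifted noise. Let $*$ be the Baker–Campbell–Hausdorff product on the truncated algebra $\mathbb Re_0\oplus\mathfrak n$. By Chen's theorem (see [16]),

$$\xi=\log\sum_{|\omega|\le N}I_\omega(1)\,e_\omega$$

is a Lie element. Here $e_\omega$ is the product of letters in the truncated tensor algebra. We have $\xi\in e_0+\mathfrak n$. The map $v\mapsto v*\xi$ from $\mathfrak n$ to $e_0+\mathfrak n$ is polynomial, has a polynomial inverse, and has Jacobian one.

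**Lemma 2.** *The variable $\xi$ has a Schwartz density $k$. For each $\beta$ and each even $q\ge2$ there is a Schwartz function $\tilde k\ge0$ with $|\partial^\beta k|\le k^{1-1/q}\,\tilde k^{1/q}$.*

*Proof.* The coordinates of $\xi$ are polynomials in iterated integrals, so they are Malliavin smooth. The derivative $D^i_s\xi$ equals $\sum_\omega I_\omega(s)\,\mathrm{ad}_\omega e_i$, up to a unipotent map of $\mathfrak n$ independent of $s$ and $i$. The vectors $\mathrm{ad}_\omega e_i$ span $\mathfrak n$, so (KS) allows us to apply (IP).

The function $\pm\partial^\beta k$ is the density of $\mathbb E[H_\beta;\xi\in dy]$. Let $\tilde k$ be the density of $\mathbb E[H_\beta^q;\xi\in dy]$. Hölder's inequality on small balls gives the bound. ∎

For a polynomial $P(v,\xi)$ and any $\mathfrak h\in\mathrm{Gr}$, put

$$K_P(\mathfrak h,\xi)=\int_{\mathfrak h}P(v,\xi)\,k(v*\xi)\,dv,\qquad K=K_1.$$

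**Lemma 3.** *The suprema over $\mathfrak h$ of $|\log K|$ and $|K_P/K|$ have all moments. The same holds for their derivatives in $\mathfrak h$. Consequently $\mathbb E\log K$, and the expectation of any product of ratios $K_P/K$, are smooth functions on $\mathrm{Gr}$.*

*Proof.* Locally write $\mathfrak h=O_u\mathfrak h_0$, where the orthogonal maps $O_u$ depend smoothly on a parameter $u$. Differentiating in $u$ produces integrals of derivatives of $k$ against polynomials in $v$ and $\xi$. Since $v$ is a polynomial in $v*\xi$ and $\xi$, Lemma 2 and Hölder's inequality give

$$|\partial_u^\beta K_P|\le\langle\xi\rangle^{C}K^{1-1/q},\qquad K\le\langle\xi\rangle^C.$$

Because $k$ is Lipschitz, $k(v*\xi)\ge k(\xi)/2$ whenever $|v|\le k(\xi)\langle\xi\rangle^{-C}$. With $d=\dim\mathfrak h$, it follows that $K\ge k(\xi)^{d+1}\langle\xi\rangle^{-C}$. Therefore

$$|\partial_u^\beta K_P|/K\le\langle\xi\rangle^Ck(\xi)^{-(d+1)/q},\qquad|\log K|\le C\log\langle\xi\rangle+C|\log k(\xi)|.$$

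Here $q$ is arbitrarily large, and $\mathbb E[\langle\xi\rangle^Ck(\xi)^{-1/2}]=\int\langle y\rangle^Ck^{1/2}\,dy$ is finite for every $C$. This proves the moment bounds. Smoothness follows by dominated convergence. ∎

## Appendix B. Entropy of the Short-time Propagator

We construct $\Psi$ and prove the local form of Proposition 1. For every $p$ there are $N$ and $\delta>0$ such that

$$h(x,\varepsilon^2)=\Psi(x,\varepsilon)+O(\varepsilon^p)\qquad\text{uniformly for }\langle x\rangle\le\varepsilon^{-\delta}.\tag{8}$$

Write $X=X^x_{\varepsilon^2}$ and $g=g^x_{\varepsilon^2}$.

**Choice of constants.** For $\delta\le1/c$ and small $\varepsilon$, Lemma 1 and (A2) give an integer $c_1$, *independent of $N$*, with

$$\|g\|_\infty+\|\nabla g\|_\infty\le\varepsilon^{-c_1},\qquad\|\Gamma^{-1/2}\|\le\varepsilon^{-c_1}.$$

Set

$$c_2=(n+1)c_1+1,\quad L=2p+2,\quad\eta=\varepsilon^{2L+c_2},\quad N=r+(n+2)(2L+c_2).$$

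Constants $C$ below may depend on $N$. We choose $\delta$ last, so that each of the finitely many exponents $C\delta$ that occur is below $1/2$.

**Step 1: flows.** For $v\in\mathbb Re_0\oplus\mathfrak n$, replace $e_0$ by $\varepsilon^2V_0$ and each $e_\alpha$ by $\varepsilon^{|\alpha|}V_\alpha$. Call the resulting field $v^\varepsilon$ and its time-one flow $e^v$. When $|v|\le\varepsilon^{-C\delta}$, the field has $C^2$ norm $O(\varepsilon^{1/2})$.

Realize $X$ as the time-one solution driven by $\varepsilon^2V_0$ and $\varepsilon V_i$. Its stochastic Taylor polynomial of degree $N$ in $\varepsilon$ is

$$\sum_{|\omega|\le N}\varepsilon^{|\omega|}I_\omega(1)\,(V_{\omega_1}V_{\omega_2}\cdots\mathrm{id})(x).$$

The remainder consists of iterated integrals with bounded integrands, and has $L^q$ norm at most $C_q\langle x\rangle^C\varepsilon^{N+1}$. By the definition of $\xi$, the point $e^\xi x$ has the same Taylor polynomial. Hence, outside an event of probability $O(\varepsilon^\infty)$,

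$$|\xi|\le\varepsilon^{-\delta},\qquad X=e^\xi x+O(\varepsilon^N).\tag{9}$$

Fix such an outcome. Decompose $v\in\mathfrak n$ as $v_0+w$, with $v_0\in\mathfrak h=\mathfrak h(x,\varepsilon)$ and $w\perp\mathfrak h$. Let $\mathcal B$ be the box $|v_0|,|w|\le\varepsilon^{-4N\delta}$. Outside this box, $|v*\xi|\ge|v|^{1/(2N)}$. Inside it, comparison of Taylor polynomials gives

$$e^{v*\xi}x=e^\xi(e^vx)+O(\varepsilon^N).\tag{10}$$

A vector field is invariant under its own flow, so $\frac{d}{ds}e^{sv}x=\nabla e^{sv}(x)\,Av$. Integrating, and then applying $e^\xi$, gives the exact identity

$$e^\xi(e^vx)-e^\xi x=\mathcal M(v)\,Av,\tag{11}$$

where

$$\mathcal M(v)=\int_0^1\nabla e^\xi\big(x+s(e^vx-x)\big)\,ds\;\int_0^1\nabla e^{sv}(x)\,ds.$$

On $\mathcal B$ we have $\mathcal M=\mathrm{Id}+O(\varepsilon^{1/2})$ and $\nabla_v\mathcal M=O(1)$. Thus the two endpoints in Eqn. (11) are close only when $Av$ is small. This holds at singular points as well.

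**Step 2: the density at the sampled point.** Let $\theta_\eta$ be a standard mollifier supported in the ball of radius $\eta$, and let $X'$ be an independent copy of $X$. The gradient bound gives

$$g(X)=\mathbb E'\,\theta_\eta(X'-e^\xi x)+O(\eta\varepsilon^{-c_1}).$$

Apply Eqn. (9) to $X'$, and write its lifted noise as $v*\xi$. Since $|\nabla\theta_\eta|\le C\eta^{-n-1}$ and $\eta^{-n-1}\varepsilon^N\le\eta$, Eqns. (10) and (11) give

$$g(X)=\int_{\mathcal B}k(v*\xi)\,\theta_\eta(\mathcal M(v)Aw)\,dv+O(\varepsilon^{2L}).$$

The integrand vanishes unless $|Aw|\le2\eta$. On that set $|w|\le2\eta\varepsilon^{-c_1}$, so its $w$-volume is $O(\eta^n\varepsilon^{-nc_1})$.

Replace $v$ by $v_0$ in the arguments of $k$ and $\mathcal M$. This changes the integrand by $O(\eta^{-n}|w|\varepsilon^{-C\delta})$. The $v_0$-volume is $O(\varepsilon^{-C\delta})$, so the integral changes by $O(\eta\varepsilon^{-c_2})=O(\varepsilon^{2L})$. The $w$-integral is now a linear change of variables:

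$$g(X)=\frac1{\sqrt{\det\Gamma}}\int_{\mathfrak h\cap\mathcal B}\frac{k(v*\xi)}{\det\mathcal M(v)}\,dv+O(\varepsilon^{2L}).$$

With $v$ and $\xi$ held fixed, expand in $\varepsilon$:

$$\frac1{\det\mathcal M(v)}=1+\sum_{l=1}^N\varepsilon^lP_l(x;v,\xi)+O(\varepsilon^{N+1-C\delta}).$$

Each $P_l$ is a polynomial in $v$, $\xi$ and finitely many derivatives of the fields at $x$. The remainder contributes $O(\varepsilon^{N-nc_1})$ to $g(X)$. Extending the integral to all of $\mathfrak h$ costs $O(\varepsilon^\infty)$, by the decay of $k$. With $m_l=K_{P_l}/K$, we obtain

$$g(X)=\frac{K(\mathfrak h,\xi)}{\sqrt{\det\Gamma}}\Big(1+\sum_{l=1}^N\varepsilon^lm_l\Big)+O(\varepsilon^{2L}).\tag{12}$$

**Step 3: logarithms.** The variable $X$ lies in a ball of fixed radius, so $\Pr(g(X)<\varepsilon^L)=O(\varepsilon^L)$. By Lemma 3, all $|m_l|\le\varepsilon^{-C\delta}$ outside an event of probability $O(\varepsilon^\infty)$. Off all these exceptional events, Eqn. (12) gives

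$$-\log g(X)=\tfrac12\log\det\Gamma-\log K-\sum_{l=1}^p\varepsilon^l\pi_l(m_1,\dots,m_l)+O(\varepsilon^p),$$

where the polynomial $\pi_l$ is the coefficient of $\varepsilon^l$ in $\log(1+\sum_j\varepsilon^jm_j)$.

We have $\|\log g(X)\|_2=O(|\log\varepsilon|)$, because $g\le\varepsilon^{-c_1}$ and $g$ has bounded support. The explicit terms on the right have $L^2$ norm $O(\varepsilon^{-1/2})$, by Lemma 3. By Cauchy–Schwarz, the exceptional events contribute $O(\varepsilon^{(L-1)/2})=O(\varepsilon^p)$ to the expectations. This proves Eqn. (8) with

$$\Phi_0(\mathfrak h)=-\mathbb E\log K(\mathfrak h,\xi),\qquad\Phi_l(x,\mathfrak h)=-\mathbb E\,\pi_l(m_1,\dots,m_l).$$

By Lemma 3, each $\Phi_l$ is a polynomial in derivatives of the fields at $x$, with coefficients smooth on $\mathrm{Gr}$. This gives the stated bounds on $\Phi_l$.

**Step 4: parity.** Let $\iota$ be the automorphism that multiplies a bracket of weight $j$ by $(-1)^j$. It is an isometry. It preserves the law of $\xi$, because it corresponds to $W\mapsto-W$. Since $v^{-\varepsilon}=(\iota v)^\varepsilon$,

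$$\mathfrak h(x,-\varepsilon)=\iota\,\mathfrak h(x,\varepsilon),\qquad P_l(x;\iota v,\iota\xi)=(-1)^lP_l(x;v,\xi).$$

Hence $\Phi_l(x,\iota\mathfrak h)=(-1)^l\Phi_l(x,\mathfrak h)$, and $\Psi$ is even in $\varepsilon$.

## Appendix C. Averaging over the Stationary Distribution

Rare events can carry very negative entropy, so removing the cutoff needs care.

Let $f(x,y)$ be a subprobability density with respect to $\nu(dx)\,dy$, where $\nu$ is a probability measure. Put $\mathcal H(f)=-\int f\log f$. Suppose $f$ has mass $\mu$, and both $\sup f$ and $\int\langle y\rangle^2f$ are at most $R$, where $R\ge2$. Then

$$|\mathcal H(f)|\le C\mu\log(R/\mu).\tag{13}$$

The lower bound on $\mathcal H$ follows from $f\le R$. The upper bound is Gibbs' inequality against a Gaussian of variance $R/\mu$, or against the uniform law on a closed manifold.

If $f=\sum_jf_j$ and the pieces have masses $\mu_j$, then also

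$$0\le\sum_j\mathcal H(f_j)-\mathcal H(f)\le-\sum_j\mu_j\log\mu_j.\tag{14}$$

Indeed, the middle expression is the total mass times the conditional entropy of the label $j$ given $(x,y)$.

These give a *comparison rule*. Suppose two variables coincide outside an event of probability $O(t^\infty)$, and their densities and second moments are at most $t^{-C}$. Then their entropies differ by $O(t^\infty)$. In particular, on a closed manifold the choice of chart changes $h(x,t)$ by $O(t^\infty)$, uniformly in $x$. The objects $\Gamma$ and $\mathfrak h$ are intrinsic, so we may patch the $\Phi_l$ with a partition of unity.

**Lemma 4.** *The entropy $S(t)$ is finite for $0<t\le1$. For each sufficiently small $\delta>0$,*

$$S(t)=\mathbb E\big[h(X_0,t);\ \langle X_0\rangle\le t^{-\delta/2}\big]+O(t^\infty).$$

*Proof.* Stationarity, (A1), (A3) and the Burkholder–Davis–Gundy inequality show that $X$ moves a distance $\varrho$ within time $s$ with probability $O(s^\infty)$. Define the following events:

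- $\mathcal E_0$: we have $\langle X_0\rangle\le t^{-\delta/2}$, and $X$ stays in $B(X_0,\varrho)$ during $[0,t]$.
- $\mathcal E_j$, for $j\ge2$: with $t_j=t-tj^{-c}$, we have $\langle X_{t_j}\rangle\le j$, and $X$ stays in $B(X_{t_j},\varrho)$ during $[t_j,t]$.

Then $\Pr(\mathcal E_0^c)=O(t^\infty)$ and $\Pr(\mathcal E_j^c)\le C_qj^{-q}$. Give each path the first label $j$ for which $\mathcal E_j$ occurs. Taking the geometric mean of the two bounds shows that label $j\ge2$ has probability $\mu_j\le C_q(t/j)^q$, for every $q$.

Let $f_j$ be the subprobability density of $X_t$ on label $j$, given $X_0$. For $j\ge2$, the Markov property at $t_j$ and Lemma 1 show that $f_j$ exists and is at most $(j/t)^C$. It is supported where $\langle y\rangle\le j+\varrho$. The density $f_0$ is likewise bounded, with bounded support. By Eqns. (13) and (14), $S(t)$ is finite and equals $\mathcal H(f_0)+O(t^\infty)$.

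On $\{\langle X_0\rangle\le t^{-\delta/2}\}$, the cut-off process has density $f_0+f'$, where $f'$ has mass $O(t^\infty)$ and is at most $t^{-C}$. So the expectation in the lemma also equals $\mathcal H(f_0)+O(t^\infty)$. ∎

Insert Eqn. (8) into Lemma 4. Since $|\Psi(x,\varepsilon)|\le\langle x\rangle^C+C|\log\varepsilon|$, the restriction on $X_0$ can be removed at a cost of $O(\varepsilon^\infty)$. This completes the proof of Proposition 1.

**Lemma 5.** *The stationary law has a smooth density $\rho$, which is a Schwartz function when $M=\mathbb R^n$. In particular, $H[X_0]$ is finite.*

*Proof.* Put $\rho_t=\mathbb E[g_t^{X_0};\langle X_0\rangle^c\le1/t]$. Its total variation distance from the stationary law is $O(t^\infty)$. Lemma 1 gives $\|\partial^\beta\rho_t\|_\infty\le t^{-C_\beta}$.

Interpolating between $L^1$ and a higher derivative gives $\|\partial^\beta(\rho_t-\rho_{t/2})\|_\infty=O(t^\infty)$. Summing over dyadic $t$ shows that $\rho$ exists and that each of its derivatives is bounded. By (A3), the mass of a unit ball centered at $x$ decays faster than any power of $\langle x\rangle$. The same interpolation on unit balls gives this decay for every derivative. ∎

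## Appendix D. Expansions to All Orders

**Proof of Theorem 1(b).** The vector (4) is a polynomial in $\varepsilon$ with coefficients at most $\langle x\rangle^C$, and its length is at least $\lambda(x)$. Hence $\Psi(x,\varepsilon)-Q(x)\log|\varepsilon|$ extends smoothly to $\varepsilon\in[-1,1]$. Its $j$th derivative is at most $(\langle x\rangle+1/\lambda(x))^{C_j}$, which is integrable by hypothesis. The function is even, so its odd Taylor coefficients vanish.

Averaging Taylor's formula and using Eqn. (3) gives the expansion with error $O(t^{p/2})$, and $p$ is arbitrary. By Eqn. (8), we also have $s_l=\mathbb E\,s_l(X_0)$, where $s_l(x)$ is defined at each point by

$$h(x,t)\sim\frac{Q(x)}2\log t+\sum_{l\ge0}s_l(x)\,t^l.\tag{15}$$

∎

**Proof of Theorem 1(c).** Take a lightest frame $I$ whose determinant is not identically zero. Off the null set $\{\Delta_I=0\}$ we have $Q(x)=|I|$ and $\lambda\ge|\Delta_I|$. The logarithm of the modulus of a nonzero analytic function is locally integrable. For a polynomial it is also integrable against any Schwartz function. So $s_0$ is finite, by Lemma 5 and part (a).

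Fix $p$. It remains to expand $\hat S(\varepsilon)=\int\rho(x)\Psi(x,\varepsilon)\,dx$.

If $M=\mathbb R^n$, compactify it to a sphere by stereographic projection. By Lemma 5, the densities $\rho\,dx$ and $\rho\,\Phi_l(x,\mathfrak h)\,dx$ extend smoothly across infinity. Dividing all the $\Delta_I$ by one large power of $1+|x|^2$ makes them analytic on the sphere. This leaves $\mathfrak h$ unchanged and shifts $\hat S$ by a constant. We may therefore assume that $M$ is closed.

Apply resolution of singularities [17, Theorem 1.10] near $M\times\{0\}$ to the ideal generated by the functions $\varepsilon\cdot\varepsilon^{|I|}\Delta_I(x)$, with determinants taken in analytic charts. It provides a proper analytic map $\pi$ from a manifold, which is a diffeomorphism off null sets. In local coordinates $u\in\mathbb R^{n+1}$, the pulled-back ideal is generated by a monomial, and the Jacobian of $\pi$ is a monomial times a nonvanishing function.

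The function $\varepsilon\circ\pi$ divides that generator. In a chart centered over $\varepsilon=0$ we may therefore arrange $\varepsilon\circ\pi=\pm u^a$ with $a\ne0$, by absorbing a unit into one coordinate. The functions $(\varepsilon^{|I|}\Delta_I)\circ\pi$ are a common monomial times analytic functions with no common zero. Two things follow:

- $\mathfrak h\circ\pi$ extends to a smooth map into $\mathrm{Gr}$; and
- $\log\det\Gamma\circ\pi$ is a smooth function plus a linear combination of the $\log|u_i|$.

Let $\chi$ be a smooth cutoff with small support that equals one near zero. Use a partition of unity and split each chart into orthants. For large $\operatorname{Re}z$, the Mellin transform $\int_0^\infty\varepsilon^{z-1}\chi(\varepsilon)\hat S(\varepsilon)\,d\varepsilon$ becomes a finite sum of integrals

$$\int_{u_1,\dots,u_{n+1}>0}u^{(z-1)a+b}\,(\log u_i)^j\,\psi(u)\,du,\qquad j\in\{0,1\},\quad\psi\in C_c^\infty,$$

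where $a$ and $b$ are vectors of nonnegative integers.

Integrate by parts repeatedly in each $u_l$ with $a_l>0$. Each step contributes a factor $1/(a_lz+\text{integer})$. The case $j=1$ follows by differentiating in $b_i$. So the transform continues meromorphically to $\mathbb C$. Its poles are rational, have a common denominator, and have order at most $n+2$. It decays faster than any power of $|\operatorname{Im}z|$ in vertical strips.

Mellin inversion and a shift of contour now expand $\hat S$ in terms $\varepsilon^{a'}(\log\varepsilon)^j$, with $a'$ rational and $j\le n+1$. By Eqn. (3), $S(\varepsilon^2)$ has the same expansion up to $O(\varepsilon^p)$. Such expansions are unique, so those for different $p$ agree. Part (a) identifies the terms with $a'\le0$ as $Q\log\varepsilon+s_0$. ∎

## Appendix E. Linearizing a Triangular System

We prove Theorem 2.

**Brackets.** Suppose a field $V$ takes values in $E_{\le j}=E_0\oplus\dots\oplus E_j$. Its brackets with the noise fields do too, and $[V_0,V]=-BV$ modulo $E_{\le j}$. So a bracket containing $V_0$ exactly $j$ times takes values in $E_{\le j}$, and it has weight at least $2j+1$. Every nondegenerate frame therefore has weight at least $Q$.

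On the other hand, the fields $\mathrm{ad}_{V_0}^jV_i$ contain a basis of total weight $Q$. Its matrix is block triangular with constant nonzero determinant. Hence (A2) holds, $Q(x)=Q$, and $\lambda$ is bounded below. Theorem 1(b) applies, and it remains to identify the $s_l(x)$ in Eqn. (15).

**Rescaling.** Fix $x$; constants may now depend on it. Smoothly truncate each argument of $f$ away from $x$, so that all derivatives of $f$ are bounded and the system stays triangular. The density of the modified process is bounded by $Ct^{-Q/2}$, as we see below. By the comparison rule, its entropy is then $h(x,t)+O(t^\infty)$.

Let $t=\varepsilon^2$, and let $\Theta$ multiply $E_j$ by $\varepsilon^{2j+1}$. Let $x(\cdot)$ be the noiseless trajectory from $x$. The process $Z_s=\Theta^{-1}(X_{ts}-x(ts))$, $0\le s\le1$, solves

$$dZ=F(s,Z)\,ds+\sigma\,dW,\qquad F(s,z)=t\,\Theta^{-1}\big[V_0(x(ts)+\Theta z)-V_0(x(ts))\big].$$

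Let $G$ solve $dG=J_tG\,ds+\sigma\,dW$ with $G_0=0$, where $J_t=t\,\Theta^{-1}J\Theta$ and $J=\nabla V_0(x)$. The matrix $J_t$ is a polynomial in $t$ with $J_0=B$. So $\Sigma_t=\operatorname{Cov}G_1$ is analytic in $t$, and $\Sigma_0$ is invertible by controllability. This justifies Eqn. (6), whose left side is $Q\log\varepsilon+H[G_1]$, and gives the stated value of $\omega_0$.

Let $\Omega(x)$ be the block diagonal part of $\nabla f(x)$. Let $f_0''$ and $f_0'''$ denote derivatives of $f_0$ in $x_0$ at $x$. Taylor's formula and triangularity give

$$F(s,z)-J_tz=\tfrac{\varepsilon^3}2f_0''[z_0,z_0]+\varepsilon^4\Big(s\,(V_0\!\cdot\!\nabla\Omega)(x)\,z+\tfrac16f_0'''[z_0,z_0,z_0]\Big)+O\big(\varepsilon^5\langle z\rangle^4\big).\tag{16}$$

Moreover, $\nabla_zF-J_t$ is uniformly $O(t)$, and it is also $O(\varepsilon^3\langle z\rangle)$. Hence $R=Z_1-G_1$ is $O(\varepsilon^3)$ in every $L^q$.

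**Entropy to sixth order.** We claim that

$$H[Z_1]=H[G_1]+\mathbb E\big[R\cdot\Sigma_t^{-1}G_1\big]+O(\varepsilon^6).\tag{17}$$

Gibbs' inequality against the law of $G_1$ gives the upper bound, with error $\frac12\mathbb E[R\cdot\Sigma_t^{-1}R]$.

For the lower bound, write $W_s=W_s^\perp+\varphi(s)G_1$ with $W^\perp$ independent of $G_1$. The derivative $\dot\varphi(s)=\sigma^\top e^{(1-s)J_t^\top}\Sigma_t^{-1}$ is bounded. With $W^\perp$ fixed, $R$ is a smooth function of $y=G_1$. The variational equation and the bounds on $\nabla_zF-J_t$ show that $\partial_yR$ is uniformly $O(t)$, and is $O(\varepsilon^3)$ in $L^2$.

So $y\mapsto y+R$ is a diffeomorphism with Jacobian near one. This gives the density bound used above. It also gives

$$H[Z_1]\ge H[Z_1|W^\perp]=H[G_1]+\mathbb E\log\det(\mathrm{Id}+\partial_yR)=H[G_1]+\mathbb E\operatorname{tr}\partial_yR+O(\varepsilon^6).$$

Gaussian integration by parts in $y$ completes the proof of Eqn. (17).

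**The nonlinear term averages to zero.** Let $G^0$ be the process $G$ with $J_t$ replaced by $B$. Its $E_0$ block is $\sigma W$. Both $Z$ and $G$ equal $G^0+O(\varepsilon^2)$ in $L^q$. By variation of constants,

$$R=\int_0^1e^{(1-s)J_t}\big(F(s,Z_s)-J_tZ_s\big)\,ds.$$

Insert Eqn. (16) here and in Eqn. (17). Replacing $J_t$, $\Sigma_t$, $Z$ and $G$ by their limits costs $O(\varepsilon^5)$.

The $\varepsilon^3$ term is then odd in $W$, so its mean is zero. In the $\varepsilon^4$ term, Wick's formula replaces $\frac16f_0'''[\sigma W_s,\sigma W_s,\sigma W_s]$ by $\frac s2(D:\nabla^2\Omega)(x)\,G_s^0$. Here we use that the blocks of $\Omega$ with $j\ge1$ do not depend on $x_0$. With the generator $\mathcal L=V_0\cdot\nabla+\frac12D:\nabla^2$, we obtain

$$H[Z_1]=H[G_1]+t^2\,\ell(\mathcal L\Omega(x))+O(t^{5/2}),\qquad\ell(Y)=\int_0^1s\,\mathbb E\big[e^{(1-s)B}\,Y\,G_s^0\cdot\Sigma_0^{-1}G_1^0\big]ds.$$

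Thus $s_l(x)=\omega_l(J)$ for $l=0,1$, and $s_2(x)=\omega_2(J)+\ell(\mathcal L\Omega(x))$. The linear functional $\ell$ does not depend on $x$. Itô's formula and stationarity give $\mathbb E\,\mathcal L\Omega(X_0)=0$. Hence $s_l=\mathbb E\,\omega_l(\nabla V_0(X_0))$ for $l\le2$.

Finally we calculate $\omega_1$, using a time symmetry as in [5]. The covariance in Eqn. (6) has determinant

$$e^{t\operatorname{tr}J}\,\det\int_{-t/2}^{t/2}e^{sJ}De^{sJ^\top}ds.$$

The integral is odd in $t$, and $Q\equiv n\pmod 2$. Its determinant is therefore $t^Q$ times an even function of $t$. So $\omega_1(J)=\frac12\operatorname{tr}J$. ∎
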